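\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title[Gradient flows between finite and infinite dimension]{Between finite and infinite dimension: Energy decay of convex gradient flows in a prescribed subset of a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By results of Siegel and Wojtowytsch, the excess energy along the gradient flow of a convex function with a minimizer can stay above a multiple of $1/(t\log^\beta t)$ precisely for $\beta>2$ in finite dimension, and precisely for $\beta>1$ in infinite dimension. We study the transition between these laws. Let the trajectory lie in a given closed bounded convex subset $K$ of a Hilbert space, not a single point, and let $n_K(\eps)$ be the number of dimensions needed to approximate $K$ to accuracy $\eps$. For objectives with Lipschitz gradient, we show:
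\begin{enumerate}
\item All trajectories in $K$ have finite length if and only if $K$ is finite-dimensional.
\item The law $\liminf_{t\to\infty} t\log^2(t)\,(f(x_t)-\inf f)=0$ extends to some infinite-dimensional sets. Up to a constant factor, the threshold is $n_K(\eps)\approx\log\log(1/\eps)$.
\item The critical exponent $\beta$ equals $2$, lies strictly between $1$ and $2$, or equals $1$, according to whether $\liminf_{\eps\to0} n_K(\eps)/\log(1/\eps)$ is zero, positive and finite, or infinite.
\item If $n_K(\eps)\geq\log^a(1/\eps)$ for small $\eps$ and some $a>3$, the energy can decay as slowly as any continuous integrable $G>0$ for which $t\,G(t)$ is non-increasing. This fails if $n_K(\eps)\leq \log^a(1/\eps)$ with $a<3/2$.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the excess energy $g(t)=f(x_t)-\inf f$ along solutions of $\dot x=-\nabla f(x)$, where $f$ is a convex function on a real Hilbert space $H$. For functions with a minimizer, Siegel and Wojtowytsch \cite{SW} found two different sharp laws. In infinite dimension, $g$ is integrable, and it can decay as slowly as any monotone integrable function. In finite dimension, the trajectory has finite length $\int_0^\infty\sqrt{-g'}\dd t$, and consequently
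\begin{equation}\label{eq log2}
\liminf_{t\to\infty}\,t\log^2(t)\,g(t)=0.
\end{equation}

We ask how far the finite-dimensional improvement extends to trajectories which are only \emph{approximately} finite-dimensional. Compactness alone is of no use, since the slow trajectories of \cite[Lemma 2.6]{SW} converge in norm. There, however, the compact set is chosen after the rate. Here the set comes first.

Throughout, $K\subseteq H$ is closed, bounded and convex, with diameter $D>0$. Its Kolmogorov widths and its effective dimension are
\[
d_n=\inf_{\dim E\leq n}\ \sup_{x\in K}\dist(x,E),\qquad n_K(\eps)=\min\{n: d_n<\eps\},
\]
where $E$ ranges over affine subspaces and $\min\emptyset=\infty$. A \emph{gradient flow in $K$} is a curve $x:[0,\infty)\to K$ which solves $\dot x=-\nabla f(x)$ for some convex $f:H\to\R$ with Lipschitz gradient. Thus $K$ records a priori information on the trajectory and does not act as a constraint. A rate $G$ is \emph{attained in $K$} if $\liminf_{t\to\infty}g(t)/G(t)>0$ for some gradient flow in $K$. We set
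\[
\beta(K)=\inf\left\{\beta:\ \frac1{t\log^\beta t}\text{ is attained in }K\right\}.
\]
By \cite{SW}, $1\leq\beta(K)\leq2$. The value is $2$ for finite-dimensional sets and $1$ for infinite-dimensional balls. Our first result characterizes both extremes and shows that there are intermediate laws.

\begin{theorem}\label{theorem exponent}
Let $\theta=\liminf_{\eps\to0}n_K(\eps)/\log(1/\eps)\in[0,\infty]$. Then
\[
\beta(K)=2\ \Leftrightarrow\ \theta=0,\qquad 1<\beta(K)<2\ \Leftrightarrow\ 0<\theta<\infty,\qquad \beta(K)=1\ \Leftrightarrow\ \theta=\infty.
\]
Moreover, for every $\delta>0$ we have
\begin{align*}
c\,\theta&\leq2-\beta(K)\leq C\,\theta&&\text{if }\theta\leq1,\\
c_\delta\,\theta^{-2-\delta}&\leq\beta(K)-1\leq C_\delta\,\theta^{-1/2+\delta}&&\text{if }1\leq\theta<\infty,
\end{align*}
with positive constants which do not depend on $K$.
\end{theorem}

The second result concerns the finer statements of \cite{SW} at the two ends of this range.

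\begin{theorem}\label{theorem endpoints}
There is a universal constant $\lambda_0$ such that the following holds.
\begin{enumerate}
\item All gradient flows in $K$ have finite length if and only if $K$ is finite-dimensional.
\item Let $\lambda=\liminf_{\eps\to0}n_K(\eps)/\log\log(1/\eps)$. If $\lambda<1/\log8$, all gradient flows in $K$ satisfy \eqref{eq log2}. If $\lambda>\lambda_0$, some gradient flow in $K$ violates \eqref{eq log2}.
\item If $n_K(\eps)\geq\log^a(1/\eps)$ for some $a>3$ and all small $\eps$, then every continuous integrable $G:[1,\infty)\to(0,\infty)$ for which $t\,G(t)$ is non-increasing is attained in $K$.
\item If $n_K(\eps)\leq\log^a(1/\eps)$ for some $a<3/2$ along a sequence $\eps\to0$, then the integrable rate $1/\big(t\log t\,(\log\log t)^2\big)$ is not attained in $K$.
\end{enumerate}
\end{theorem}

We do not determine the exact value of $\beta(K)$ for $0<\theta<\infty$, the sharp constant in (2), or the critical $a\in[3/2,3]$ between (3) and (4).

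The closest earlier work is \cite{SW}. Its scalar examples have since been adapted to accelerated iterations in \cite{Yang}. Finite length in $\R^m$ goes back to Manselli and Pucci \cite{MP}; see \cite{DDDL,ST} for general self-contracted curves and \cite{GBR} for bounds of the form $2^{O(m\log m)}$. Bounded trajectories of infinite length in Hilbert space are classical \cite{Baillon}. The point of Theorem \ref{theorem endpoints}(1) is that they fit into \emph{every} infinite-dimensional $K$.

The main estimate behind the upper bounds is Proposition \ref{proposition count}. It shows that a self-contracted sequence with $N$ steps cannot spread as slowly as a sequence with orthogonal increments if only $O(\log N)$ dimensions are available. Our examples are helices in the sense of \cite{vNS} whose frequencies are switched on gradually. Assigning separate coordinates to separate scales is familiar from snowflake embeddings \cite{Assouad}. In our setting, distances must in addition be monotone along the curve.

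Section \ref{section upper} contains the upper bounds and Section \ref{section examples} the examples. The two theorems follow by combining Corollaries \ref{corollary negative} and \ref{corollary positive}. The proof of Proposition \ref{proposition count} is given in the appendix.

\subsection{Significance in function spaces}

A priori information on a trajectory often takes the form of a regularity bound. Let $H=L^2(\mathbb T)$ and $K=\{u:\sum_k w_k^2|\hat u_k|^2\leq1\}$, so that $n_K(\eps)=\#\{k:w_k\leq1/\eps\}$.
\begin{itemize}
\item Sobolev bounds, and Gevrey bounds $w_k=\exp(|k|^{1/a})$ with $a>3$, exclude none of the rates in Theorem \ref{theorem endpoints}(3).
\item For functions which are analytic in a strip, $w_k=e^{r|k|}$ and $\theta=2/r$. The critical exponent lies strictly between those of \cite{SW}. It tends to $1$ as $r\to0$ and to $2$ as $r\to\infty$.
\item For $w_k=\exp(k^2)$ the critical exponent is $2$, but \eqref{eq log2} may fail.
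\end{itemize}

\subsection{Technical tools}

The letters $c,C$ denote positive constants which may change from line to line. Along any gradient flow, $f(x_t)$ decreases to $\inf f$ \cite[Corollary 2.2]{SW}. For a bounded trajectory this limit is finite. Convexity gives $\frac{d}{dt}\|x_t-y\|^2\leq-2(f(x_t)-f(y))$, and hence
\begin{equation}\label{eq evi}
\|x_t-x_u\|^2-\|x_{t'}-x_u\|^2\geq2\int_t^{t'}\big(g(r)-g(u)\big)\dd r\qquad\text{for }t\leq t'\leq u.
\end{equation}
Integrating from time zero and letting $u\to\infty$, we obtain $t\,g(t)\leq D^2/2$ for gradient flows in $K$.

The following is a version of the classical comparison between Kolmogorov and Bernstein widths, see \cite{Pinkus}.

\begin{lemma}\label{lemma brick}
If $K$ is infinite-dimensional, then all $d_n$ are positive, and there are $z\in K$ and an orthonormal sequence $e_1,e_2,\dots$ such that
\[
\Big\{z+\sum_{n\geq1}\xi_ne_n:\ |\xi_n|\leq\frac{d_{n-1}}{8n^3}\Big\}\subseteq K.
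\]
\end{lemma}

\begin{proof}
The set $K$ contains a ball of dimension $n+1$, so $d_n>0$. Choose an $n$-simplex in $K$ whose volume exceeds half the supremum of such volumes. All its heights are at least $d_{n-1}/2$, since otherwise we could double the volume by exchanging a vertex. The simplex therefore contains the $n$-dimensional ball of radius $d_{n-1}/(2n+2)$ about its centroid $z_n$. Inductively, choose a unit vector $e_n$ which is parallel to this ball and orthogonal to $e_1,\dots,e_{n-1}$. Now take convex combinations, with weights $1/(n(n+1))$, of points on the diameters through $z_n$ in direction $e_n$. The claim follows since $2n(n+1)^2\leq 8n^3$.
\end{proof}

\section{Gradient flows in a prescribed set: Upper bounds}\label{section upper}

\subsection{Self-contracted sequences}

A sequence $y_0,\dots,y_N$ is \emph{self-contracted} if $k\mapsto\|y_k-y_l\|$ is non-increasing on $\{0,\dots,l\}$ for every $l$. We first recall the mean width argument of \cite{MP}, in a form whose constant is exponential in the dimension.

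\begin{lemma}\label{lemma length}
A self-contracted sequence in $\R^m$ satisfies $\sum_{k<N}\|y_{k+1}-y_k\|\leq4\cdot8^m\,\|y_0-y_N\|$.
\end{lemma}

\begin{proof}
Fix $k$ with $y_{k+1}\neq y_k$. For $k<l\leq l'$, the inequality $\|y_l-y_{l'}\|\leq\|y_k-y_{l'}\|$ reads
\begin{equation}\label{eq acute}
\langle y_l-y_k,\,y_{l'}-y_k\rangle\geq\tfrac12\|y_l-y_k\|^2.
\end{equation}
Thus the cone $T$ generated by $y_l-y_k$, $l>k$, lies in its dual cone $T^*$. Let $B$ be the unit ball and $U=T^*\cap B$. By Moreau's decomposition, every vector is the difference of two orthogonal vectors from $T$ and $T^*$, so $B\subseteq U-U$. The inequality $|U-U|\leq\binom{2m}m|U|$ for convex bodies \cite{RS} yields $|U|\geq4^{-m}|B|$.

The functions $\phi_k(u)=\min_{l\geq k}\langle u,y_l\rangle$ are non-decreasing in $k$. By \eqref{eq acute},
\[
\phi_{k+1}-\phi_k\geq\tfrac12\|y_{k+1}-y_k\|\qquad\text{on}\quad\frac{y_{k+1}-y_k}{\|y_{k+1}-y_k\|}+U\subseteq2B.
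\]
On $2B$ we also have $\phi_N-\phi_0\leq2\|y_0-y_N\|$. Integrate over $2B$ and sum over $k$.
\end{proof}

Now assume that the contraction has a margin:
\begin{equation}\label{eq margin}
\|y_{k-1}-y_l\|^2\geq\|y_k-y_l\|^2+1\quad\text{for }1\leq k\leq l\leq N,\qquad\|y_0-y_N\|\leq R.
\end{equation}
Then $N\leq R^2$, and equality is possible for orthonormal increments. Lemma \ref{lemma length} improves on this only if $8^m<R$. The next result gains a power of $R$ when $m$ is \emph{any} fixed multiple of $\log R$.

\begin{proposition}\label{proposition count}
For every $p>2$ there are $c,C>0$ with the following property. If $R\geq3$, $m\geq\log R$ and $y_0,\dots,y_N\in\R^m$ satisfy \eqref{eq margin}, then
\[
N\leq\mathcal N(R,m):=C\,R^2\log^{2p}(R)\,\exp\left(-c\,\frac{\log^{1+p}R}{m^p}\right).
\]
\end{proposition}

The idea is as follows. A monotone function is almost affine at most locations and scales. Applied to $k\mapsto\|y_k-y_l\|^2$, this shows that second differences of $y$ at different places are almost orthogonal, unless they are small. If $N$ is close to $R^2$, they cannot be small at most of the roughly $\log R$ available scales. A typical scale then uses up many dimensions. The proof is in Appendix \ref{appendix}.

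\subsection{Sampling the trajectory}

Consider a gradient flow in $K$ with $g>0$. Let $t_k$ be the first time at which $g(t_k)=4^{-k}g(0)$, and set $\ell_k^2=(t_k-t_{k-1})\,g(t_k)$ for $k\geq1$.

\begin{lemma}\label{lemma sampling}
For $\eps>0$ and every integer $m\geq n_K(\eps/4)$ we have
\begin{equation}\label{eq sum}
\sum_{k:\,\ell_k\geq\eps}\ell_k\leq8^{m+1}D.
\end{equation}
If also $D/\eps\geq3$ and $m\geq\log(D/\eps)$, then $\#\{k:\ell_k\geq\eps\}\leq2\,\mathcal N(D/\eps,m)$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto an affine subspace of dimension at most $m$ which approximates $K$ to within $\eps/4$. It decreases squared distances in $K$ by at most $\eps^2/4$. Take indices $k_1<\dots<k_N$ of the same parity with $\ell_{k_i}\geq\eps$. Set $u_0=0$, $u_i=t_{k_i+1}$ and $y_i=Px_{u_i}$.

The interval $[u_{i-1},u_i]$ contains $[t_{k_i-1},t_{k_i}]$, on which $g-g(u_l)\geq\frac34g(t_{k_i})$ for all $l\geq i$. By \eqref{eq evi},
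\[
\|y_{i-1}-y_l\|^2-\|y_i-y_l\|^2\geq\tfrac32\ell_{k_i}^2-\tfrac14\eps^2\geq\ell_{k_i}^2\qquad\text{for }l\geq i.
\]
In particular $\|y_i-y_{i-1}\|\geq\ell_{k_i}$. Apply Lemma \ref{lemma length} to $y_i$ and Proposition \ref{proposition count} to $y_i/\eps$, once for each parity.
\end{proof}

\begin{corollary}\label{corollary negative}
Let $\theta,\lambda$ be as in Theorems \ref{theorem exponent} and \ref{theorem endpoints}.
\begin{enumerate}
\item If $1/(t\log^2t)$ is attained in $K$, then $\lambda\geq1/\log8$.
\item We have $2-\beta(K)\leq2\theta\log8$.
\item If $\theta<\infty$, then $\beta(K)-1\geq c_p\max\{\theta,1\}^{-p}$ for every $p>2$.
\item Theorem \ref{theorem endpoints}(4) holds.
\end{enumerate}
\end{corollary}

\begin{proof}
{\bf Setup.} Assume that $t\,g(t)\geq\psi(\log t)>0$ for large $t$, where $\psi$ is non-increasing. Since $t_kg(t_k)\leq D^2/2$, we have $\ell_k\leq D$, and $\log t_k\leq2k$ for large $k$. Thus there is $k_0$ such that
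\begin{equation}\label{eq convolution}
\sqrt{\psi(2k)}\leq\sqrt{t_kg(t_k)}=\Big(\sum_{j\leq k}4^{j-k}\ell_j^2\Big)^{1/2}\leq\sum_{j\leq k}2^{j-k}\ell_j\qquad\text{for }k\geq k_0.
\end{equation}

{\bf Step 1. Length.} Summing \eqref{eq convolution} and using \eqref{eq sum}, we find for every $N$ that
\[
\frac12\sum_{k=k_0}^N\sqrt{\psi(2k)}\leq\sum_{j\leq N}\ell_j\leq N\eps+8^{n_K(\eps/4)+1}D.
\]
For $\psi(s)=cs^{-2}$, take $N=\lfloor1/\eps\rfloor$. Then $8^{n_K(\eps/4)}\geq c\log(1/\eps)$ for small $\eps$, which proves (1). For $\psi(s)=cs^{-\beta}$ with $1<\beta<2$, take $N=\lfloor c'\eps^{-2/\beta}\rfloor$ with $c'$ small. Then $8^{n_K(\eps/4)}\geq c\,\eps^{1-2/\beta}$ for small $\eps$. Hence $2/\beta-1\leq\theta\log8$, which proves (2).

{\bf Step 2. Counting.} Let $L=\lceil\log_2(D/\eps)\rceil$ and assume that $\psi(2N)\geq9\eps^2$. For $k_0\leq k\leq N$, the terms with $j<k-L$ contribute at most $\eps$ to the last sum in \eqref{eq convolution}. So there is $j\in[k-L,k]$ with $\ell_j\geq\eps$. By Lemma \ref{lemma sampling},
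\begin{equation}\label{eq counting}
N\leq k_0+2(L+1)\,\mathcal N(D/\eps,m)\qquad\text{if }m\geq\max\{n_K(\eps/4),\log(D/\eps)\}.
\end{equation}
For $\psi(s)=cs^{-\beta}$ we may take $N\asymp\eps^{-2/\beta}$ and, along a sequence $\eps\to0$, $m\leq2\max\{\theta,1\}\log(D/\eps)$. Comparing powers of $\eps$ gives $2/\beta\leq2-c_p\max\{\theta,1\}^{-p}$, which proves (3).

For (4), assume without loss of generality that $a>1$, and choose $p>2$ with $1+p-ap>0$. With $\psi(s)=c/(s\log^2s)$ we may take $N\asymp\eps^{-2}\log^{-2}(1/\eps)$ and, along a sequence, $m\leq C\log^a(1/\eps)$. The exponential factor in $\mathcal N$ then decays faster than every power of $\log(1/\eps)$. This contradicts \eqref{eq counting}.
\end{proof}

\section{Gradient flows in a prescribed set: Examples}\label{section examples}

\subsection{From curves to objective functions}

We use the following extension theorem \cite{AM}. Suppose that values $F(x)\in\R$ and vectors $\xi(x)\in H$ are given on a subset of $H$, and that for some $L>0$
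\[
F(y)-F(x)-\langle\xi(x),y-x\rangle\geq\frac1{2L}\|\xi(x)-\xi(y)\|^2
\]
for all $x,y$ in this subset. Then there is a convex $f:H\to\R$ with Lipschitz gradient such that $f=F$ and $\nabla f=\xi$ on the subset. Durand-Cartagena and Lemenant \cite{DL} used convex extension to realize self-contracted curves as gradient flows. We need a version of their idea which keeps track of time.

\begin{lemma}\label{lemma realization}
Let $\gamma:[0,\infty)\to K$ be a $C^2$-curve with speed $v=\|\gamma'\|>0$. Assume that for some $A_0\geq1$
\begin{equation}\label{eq curve}
\|\gamma''(s)\|\leq A_0v(s),\qquad\langle\gamma'(s),\gamma(u)-\gamma(s)\rangle\geq\frac{v(s)^2}{A_0}\min\{u-s,1\}\qquad\text{for }u\geq s\geq0.
\end{equation}
Then a reparametrization of $\gamma$ is a gradient flow in $K$. If $v(s)^2\geq\psi(s)>0$ for large $s$ and $\psi$ is non-increasing, this flow attains the rate $\psi(\log t)/t$.
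\end{lemma}

\begin{proof}
{\bf Step 1. Extension.} By \eqref{eq curve}, $\gamma$ is injective and $|v'|\leq A_0v$. Let $A=8A_0^2$. At $\gamma(s)$ we prescribe the value $e^{-As}$ and the gradient $\xi(s)=-Ae^{-As}\gamma'(s)/v(s)^2$. For $s,u\geq0$, write $h=u-s$ and $q=\langle\gamma'(s),\gamma(u)-\gamma(s)\rangle/v(s)^2$. Then
\[
e^{-Au}-e^{-As}-\langle\xi(s),\gamma(u)-\gamma(s)\rangle=e^{-As}Z,\qquad Z:=e^{-Ah}-1+Aq.
\]
Taylor's formula gives $|q-h|\leq(e^{A_0|h|}-1-A_0|h|)/A_0$. There are three cases.
\begin{itemize}
\item If $h<0$, a comparison of power series gives $Z\geq\frac12(e^{A|h|}-1-A|h|)$.
\item If $0\leq h\leq1/(4A_0)$, then $|q-h|\leq A_0h^2$. Since $e^{-y}-1+y\geq y^2/(2+y)$ for $y\geq0$, we get $Z\geq Ah^2\big(\frac A{2+Ah}-A_0\big)\geq AA_0h^2$.
\item If $h\geq1/(4A_0)$, then $Aq\geq2$ by \eqref{eq curve}, so $Z\geq1$.
\end{itemize}
In all cases $e^{-As}Z\geq c\,e^{-A\min\{s,u\}}\min\{h^2,1\}$. On the other hand, $v(s)\geq v(0)e^{-A_0s}$ implies that $\|\xi(s)\|+\|\xi'(s)\|\leq Ce^{-As/2}$. Hence $\|\xi(s)-\xi(u)\|^2\leq Ce^{-A\min\{s,u\}}\min\{h^2,1\}$, and the extension theorem provides $f$.

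{\bf Step 2. Time.} Set $t(s)=A^{-1}\int_0^se^{Ar}v(r)^2\dd r$. For large $s$, the integral over $[s-1,s]$ shows that $t(s)\geq c\,e^{As}v(s)^2\geq e^s$. The curve $x_{t(s)}=\gamma(s)$ is thus defined for all times. It satisfies $\dot x=-\xi=-\nabla f(x)$, so $\inf f=\lim_{s\to\infty} e^{-As}=0$. At $t=t(s)$ we obtain $t\,g(t)\geq c\,v(s)^2\geq c\,\psi(\log t)$.
\end{proof}

\subsection{From sine series to curves}

Given weights $b_k>0$ and frequencies $1\leq\omega_1\leq\omega_2\leq\dots\to\infty$, define
\[
S_\Omega(x)=x+\sum_{\omega_k\leq\Omega}b_k\sin(\omega_kx),\qquad V(\Omega)=1+\sum_{\omega_k\leq\Omega}b_k\omega_k,\qquad r_k=\sqrt{b_k/\omega_k}.
\]
We call the series \emph{admissible} if there are $C$ and $\kappa\in(0,1]$ such that
\begin{equation}\label{eq admissible}
V(2\Omega)\leq CV(\Omega),\qquad S_\Omega(x)\geq\kappa\,V(\Omega)\min\{x,1/\Omega\}\qquad\text{for }\Omega>0,\ x\in[0,1].
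\end{equation}
A \emph{clock} is a positive $C^1$-function $\rho$ on $[0,\infty)$ with $-2\rho\leq\rho'\leq0$ and $\int_0^\infty\rho\leq1$.

\begin{lemma}\label{lemma helix}
Assume that an admissible series satisfies $r_k\leq C\,d_{2k}/k^3$ for all $k$. Then for every clock $\rho$ there is a curve in $K$ which satisfies the assumptions of Lemma \ref{lemma realization} and has speed $v\geq c\,\rho\sqrt{V(1/\rho)}$.
\end{lemma}

\begin{proof}
{\bf Setup.} Let $\Omega(s)=\kappa/(2\rho(s))$ and $s_k=\min\{s\geq0:\Omega(s)\geq\omega_k\}$. Take a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$, and set $\chi_k(s)=\chi(s-s_k)$. In the real Hilbert space $\R\oplus\ell^2(\mathbb C)$, consider
\[
\gamma(s)=\left(\int_0^s\rho,\ \Big(r_k\exp\Big(i\omega_k\int_0^s\chi_k\,\rho\Big)\Big)_{k\geq1}\right).
\]
Only finitely many components move on a bounded interval, so $\gamma$ is $C^2$. By Lemma \ref{lemma brick}, a small multiple of $\gamma$ embeds isometrically into $K$, with the $k$-th circle placed in the directions $e_{2k},e_{2k+1}$. As \eqref{eq curve} is invariant under scaling, it suffices to study $\gamma$.

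{\bf Step 1. Speed and acceleration.} We have $v^2=\rho^2(1+\sum_kb_k\omega_k\chi_k^2)$. Here $\chi_k(s)=\chi_k'(s)=0$ if $\omega_k>\Omega(s)$, and $\chi_k(s)=1$ if $s\geq1$ and $\omega_k\leq e^{-2}\Omega(s)$. The doubling property gives $v^2\asymp\rho^2V(\Omega)\asymp\rho^2V(1/\rho)$. Since $\omega_k\rho\leq1$ for moving components, the $k$-th component of $\gamma''$ has modulus at most $Cr_k\omega_k\rho$. Hence $\|\gamma''\|^2\leq C\rho^2V(\Omega)\leq Cv^2$.

{\bf Step 2. Contraction.} Fix $s\leq u$ and set $x=\int_s^u\rho\leq1$ and $x_k=\int_s^u\chi_k\rho$. In the rest of the proof, $\rho,\Omega,v,\chi_k$ are evaluated at $s$. Then
\[
\langle\gamma'(s),\gamma(u)-\gamma(s)\rangle=\rho\,Y,\qquad Y:=x+\sum_kb_k\chi_k\sin(\omega_kx_k).
\]
If $\chi_k>0$, then $\omega_k\leq\Omega$, $\chi_kx\leq x_k\leq x$ and $x-x_k\leq\rho$.

Assume first that $x\leq1/\Omega$. Since $\sin y\geq y/2$ on $[0,1]$, we have $Y\geq xv^2/(2\rho^2)$. Together with $x\geq e^{-2}\rho\min\{u-s,1\}$, this gives \eqref{eq curve}.

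Now let $x>1/\Omega$. The coefficient $\chi_k$ is a non-increasing function of $\omega_k$. Therefore $x+\sum_kb_k\chi_k\sin(\omega_kx)$ is a convex combination of values $S_{\Omega'}(x)$ with $\Omega'\leq\Omega$. The same combination of the $V(\Omega')$ equals $W:=1+\sum_kb_k\omega_k\chi_k$. Replacing $x$ by $x_k$ in the sines costs at most $\rho W$, so
\[
Y\geq\frac{\kappa W}\Omega-\rho W=\rho W\geq\frac{v^2}\rho.\qedhere
\]
\end{proof}

\subsection{Sparse sine series}

The model for an admissible series is the sawtooth $\sum_{\nu\geq1}\sin(\nu x)/\nu$, which equals $(\pi-x)/2$ on $(0,2\pi)$. Its partial sums $F_P$ satisfy
\begin{equation}\label{eq fejer}
|F_P|\leq2\quad\text{on }\R,\qquad F_P(x)\geq\frac1\pi\min\{Px,1\}\quad\text{on }[0,1].
\end{equation}
The first bound is classical. For the second, assume first that $(P+1)x<\pi$. Then all terms are non-negative, and at least $P/2$ of them are at least $2x/\pi$. Otherwise, summation by parts bounds the tail by $1/((P+1)\sin(x/2))<0.7$, while $(\pi-x)/2>1.07$.

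Every frequency costs two dimensions, so we thin out the series. Random sampling of the sawtooth is the device used by Bourgain \cite{Bourgain} to construct small sums of sines. We need to control all partial sums at once.

\begin{lemma}\label{lemma sparse}
Let $a>3$. There are integers $1\leq\nu_1\leq\nu_2\leq\dots$ and weights $c_j\in(0,1]$ with the following properties. For every real $M\geq1$, the sum $B_M(x)=\sum_{\nu_j\leq M}c_j\sin(\nu_jx)$ has $m_M\leq C_a(1+\log M)^a$ terms, and
\[
|B_M|\leq3\ \text{ on }\R,\qquad B_M(x)\geq\tfrac1{10}\min\{Mx,1\}\ \text{ on }[0,1],\qquad\tfrac1{10}M\leq B_M'(0)\leq3M.
\]
\end{lemma}

\begin{proof}
{\bf Setup.} Let $H_P=\sum_{\nu\leq P}1/\nu$ and, for $u>0$, let $\nu(u)=\min\{P:H_P\geq u\}\leq e^u$. Then $F_P(x)=\int_0^{H_P}\sin(\nu(u)x)\dd u$. For small $\eta\leq1/2$, set $u_j=\eta j^{1/a}$ and $c_j=u_j-u_{j-1}\leq\eta j^{1/a-1}$. Choose $U_j$ independently and uniformly in $(u_{j-1},u_j]$, and let $\nu_j=\nu(U_j)$. Define
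\[
X_j(x)=c_j\sin(\nu_jx)-\int_{u_{j-1}}^{u_j}\sin(\nu(u)x)\dd u.
\]

{\bf Step 1. Concentration.} For $r\geq0$ and $2^r\leq k<2^{r+1}$, the function $Y_k=\sum_{j=2^r}^kX_j$ is a trigonometric polynomial of degree at most $\exp(2^{r/a})$. By Bernstein's inequality, its supremum norm is at most twice its largest modulus on a fixed grid of at most $8\exp(2^{r/a})$ points. The $X_j(x)$ are centered, and $\sum_{j=2^r}^kc_j^2\leq\eta^22^{r(2/a-1)}$. By Hoeffding's inequality,
\[
\mathbb P\Big(|Y_k(x)|>\sqrt\eta\;2^{-r(1-3/a)/2}\Big)\leq2\exp\Big(-\frac{2^{r/a}}{2\eta}\Big).
\]
For small $\eta$, the sum of these probabilities over all $r$, $k$ and grid points is less than one. As $a>3$, we obtain a realization with $\sup_{k,x}|\sum_{j\leq k}X_j(x)|\leq C_a\sqrt\eta$.

{\bf Step 2. Conclusion.} Let $P=\lfloor M\rfloor$. Then $m_M=\#\{j:U_j\leq H_P\}$, so $|u_{m_M}-H_P|\leq\eta$. This gives the bound on $m_M$. It also gives $|B_M-F_P|\leq\eta+C_a\sqrt\eta\leq1/20$ once $\eta$ is fixed small enough. By \eqref{eq fejer}, we have $|B_M|\leq3$, and $B_M\geq\frac1{2\pi}-\frac1{20}\geq\frac1{10}$ on $[1/M,1]$. On $[0,1/M]$, the lower bound follows since $B_M$ is concave there. This also bounds $B_M'(0)$ from below, and Bernstein's inequality bounds it from above.
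\end{proof}

In particular, the series $(b_k,\omega_k)=(c_k,\nu_k)$ is admissible, with $\Omega/10\leq V(\Omega)\leq4\Omega$ for $\Omega\geq1$. For thinner sets, we stack rescaled copies of a single partial sum.

\begin{lemma}\label{lemma stack}
Let $M\geq200$, $\mu=M/100$, $\Omega_1=1$ and $\Omega_{l+1}\geq2M\Omega_l$. Then the series
\[
\sum_{l\geq1}w_l\,B_M(\Omega_lx),\qquad w_l=\mu^{l-1}/\Omega_l,
\]
is admissible. It satisfies $V(\Omega)\geq\mu^{l-1}/10$ for $\Omega\geq\Omega_l$. Lemma \ref{lemma helix} applies to it if
\begin{equation}\label{eq fit}
\Omega_l^{-1/2}\leq C\,d_{2lm_M}/l^3\qquad\text{for all }l.
\end{equation}
\end{lemma}

\begin{proof}
The case $\Omega<1$ of \eqref{eq admissible} is trivial. For $\Omega_l\leq\Omega<\Omega_{l+1}$, let $M'=\min\{\Omega/\Omega_l,M\}$ and $\tilde V(\Omega)=\mu^{l-1}M'$. Then
\[
S_\Omega(x)=x+\sum_{i<l}w_iB_M(\Omega_ix)+w_lB_{M'}(\Omega_lx).
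\]
Since $\mu\geq2$, Lemma \ref{lemma sparse} gives $\tilde V/10\leq V\leq C\tilde V$. The doubling property follows because $\tilde V(\Omega)/\Omega$ is non-increasing.

For $x\in(0,1]$, let $i\leq l$ be maximal with $\Omega_ix\leq1$. The blocks before the $i$-th are non-negative. If $i=l$, the last block is at least $\frac1{10}\tilde V\min\{x,1/\Omega\}$. If $i<l$, then $x>1/\Omega_{i+1}$, so the $i$-th block is at least $w_iM\Omega_i/(10\,\Omega_{i+1})=10\,w_{i+1}$. Since $w_{j+1}\leq w_j/200$, the later blocks sum to at least $-4w_{i+1}$. Hence $S_\Omega(x)\geq6w_l\geq6\tilde V/\Omega$.

Finally, the terms of the $l$-th block have index $k\leq lm_M$ and satisfy $r_k^2\leq w_l/\Omega_l\leq1/\Omega_l$.
\end{proof}

\subsection{Rates which are attained}

\begin{corollary}\label{corollary positive}
Let $\theta,\lambda$ be as in Theorems \ref{theorem exponent} and \ref{theorem endpoints}.
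\begin{enumerate}
\item Theorem \ref{theorem endpoints}(1) holds.
\item If $\lambda$ exceeds a universal constant $\lambda_0$, then $1/(t\log^2t)$ is attained in $K$.
\item If $0<\theta_0<\theta$, then $2-\beta(K)\geq c\min\{\theta_0,1\}$, and $\beta(K)-1\leq C_a\theta_0^{-1/(a-1)}$ for every $a>3$.
\item Theorem \ref{theorem endpoints}(3) holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we choose a series and a clock and apply Lemmas \ref{lemma helix} and \ref{lemma realization}. Unless stated otherwise, we use Lemma \ref{lemma sparse} with $a=4$.

{\bf Step 1. Infinite length.} If $K$ is finite-dimensional, then \eqref{eq evi} and Lemma \ref{lemma length} bound the length of all inscribed polygons. Otherwise, take $M=200$ and let $\Omega_l$ grow so fast that \eqref{eq fit} holds. As $V\to\infty$, we can choose $T_n\geq1$ with $V(T_n)\geq4^n$. The clock $\rho(s)=\sum_{n\geq1}2^{-n}T_n^{-1}e^{-s/T_n}$ satisfies $\rho(s)\leq1/s$. The length of the curve is therefore at least
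\[
c\int_0^\infty\rho(s)\sqrt{V(s)}\dd s\geq c\sum_{n\geq1}\int_{T_n}^\infty T_n^{-1}e^{-s/T_n}\dd s=\infty.
\]

{\bf Step 2. The rate $1/(t\log^2t)$.} Take $M=400$, $\log\Omega_l=20\big((3/2)^{l-1}-1\big)$ and $\lambda_0=6m_M$. If $\lambda>\lambda_0$, then $d_n\geq\exp(-e^{n/\lambda_0})$ for large $n$. This implies \eqref{eq fit}, because $e^{1/3}<3/2$. Since $\mu=4>(3/2)^3$, we have $V(\Omega)\geq c\log^3\Omega$ for $\Omega\geq1$. The clock $\rho(s)=c\,(s+3)^{-1}\log^{-3/2}(s+3)$ yields $v(s)^2\geq c\,s^{-2}$ for large $s$.

{\bf Step 3. Intermediate exponents.} If $\theta_0<\theta$, then $d_n\geq e^{-n/\theta_0}$ for large $n$. Thus \eqref{eq fit} holds for
\[
\Omega_l=\Lambda^{l-1},\qquad\log\Lambda=\max\{\log(2M),\,5m_M/\theta_0\}.
\]
Now $V(\Omega)\geq c\,\Omega^\tau$ with $\tau=\log\mu/\log\Lambda$. The clocks $\rho(s)=\eta(1+s)^{-1-\eta}$ with $0<\eta\leq1$ give $v(s)^2\geq c\,s^{-(1+\eta)(2-\tau)}$ for large $s$. Hence $\beta(K)\leq2-\tau$.

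For $M=200$ we have $\tau\geq c\min\{\theta_0,1\}$. For the second bound we may assume that $\theta_0$ is large, since $\beta(K)\leq2$. Use Lemma \ref{lemma sparse} with the given $a$, and choose $\log M=c_a\theta_0^{1/(a-1)}$ with $c_a$ so small that $\Lambda=2M$. Then $1-\tau=\log200/\log(2M)\leq C_a\theta_0^{-1/(a-1)}$.

{\bf Step 4. Integrable rates.} The assumption gives $d_n\geq\exp(-(n+1)^{1/a})$ for large $n$. Use the series $(c_k,\nu_k)$ of Lemma \ref{lemma sparse} with a parameter $a'\in(3,a)$. Then $r_k\leq\nu_k^{-1/2}\leq C\exp(-ck^{1/a'})\leq Cd_{2k}/k^3$, and $V(\Omega)\geq\Omega/10$.

The function $\psi(s)=e^sG(e^s)$ is continuous, non-increasing and integrable on $[0,\infty)$. The solution of $\tilde\rho'=\psi-\tilde\rho$ with $\tilde\rho(0)=\psi(0)$ is integrable and satisfies $\tilde\rho\geq\psi$. A small multiple $\rho$ of $\tilde\rho$ is therefore a clock, and $v^2\geq c\rho\geq c\psi$. The flow attains $\psi(\log t)/t=G(t)$.
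\end{proof}

\appendix

\section{Self-contracted sequences in logarithmic dimension}\label{appendix}

In this appendix, $\alpha=2/p\in(0,1)$ and constants depend only on $p$. Let $h_j=2^{-j}$. For a scalar or vector-valued function $\phi$ on $\R$, write
\[
\Delta_j\phi(s)=\phi(s+h_j)-\phi(s-h_j),\qquad\delta_j\phi=2\Delta_j\phi-\Delta_{j-1}\phi.
\]
The first lemma is a translation-invariant analogue of the square function estimates for non-negative martingales, cf.\ \cite{Burkholder}.

\begin{lemma}\label{lemma monotone}
Let $\phi:\R\to[0,1]$ be monotone and constant on each of $(-\infty,-1]$ and $[0,\infty)$. Then the numbers $\mathcal E_k(\phi)=\int_\R|\delta_k\phi/h_k|^\alpha$ satisfy $\sum_{k\geq1}\mathcal E_k(\phi)^{2/\alpha}\leq C$. In particular, any $J$ of them sum to at most $CJ^{1-\alpha/2}$.
\end{lemma}

\begin{proof}
For $k\geq0$, the function $A_k(s)=|\phi(s+h_k)-\phi(s)|/h_k$ is supported in $[-2,0]$ and has integral at most one. So $\int A_k^\alpha\leq2$. Let $E_k(s)=A_k(s+h_k)-A_k(s)$. Since $A_{k-1}(s)$ is the mean of $A_k(s)$ and $A_k(s+h_k)$, strict concavity gives
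\[
\int A_{k-1}^\alpha-\int A_k^\alpha\geq c\int E_k^2A_{k-1}^{\alpha-2}\geq c\Big(\int|E_k|^\alpha\Big)^{2/\alpha}.
\]
The middle integral is taken over $\{A_{k-1}>0\}$, and the last step is H\"older's inequality. The left side telescopes, and $|\delta_k\phi(s)|/h_k=|E_k(s-2h_k)-E_k(s)|$.
\end{proof}

The dimension enters through a variant of the Welch bound \cite{Welch}. For a finite measure $\pi$ on $\R^m$ with bounded support,
\begin{equation}\label{eq welch}
\Big(\int\|z\|^\alpha\dd\pi\Big)^2\leq m\iint|\langle z,z'\rangle|^\alpha\dd\pi\dd\pi.
\end{equation}
Indeed, apply $(\tr P)^2\leq m\tr(P^2)$ to $P=\int\|z\|^{\alpha-2}zz^T\dd\pi$ and use $\cos^2\leq|\cos|^\alpha$.

\begin{proof}[Proof of Proposition \ref{proposition count}]
{\bf Preliminaries.} Let $J=\lceil C_1(m/\log R)^p\rceil$, where $C_1\geq6$ is chosen below. It suffices to prove that
\begin{equation}\label{eq goal}
N\leq CR^2\log^{2p}(R)\,e^{-(\log R)/J}.
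\end{equation}
By \eqref{eq margin}, $\|y_k-y_l\|^2\geq|l-k|$, so $N\leq R^2$. If $N\leq6R$, then \eqref{eq goal} is trivial. Otherwise, let $n$ be maximal with $3\cdot2^n\leq N$, so that $\log R\leq n\leq3\log R$. If $J>n/2$, then \eqref{eq goal} follows from $N\leq R^2$. We thus assume that $J\leq n/2$. After discarding fewer than half of the points from the start of the sequence, we may also assume that $N=3\cdot2^n$.

Set $y(s)=y_{\lfloor2^ns\rfloor}$ on $[0,3]$ and extend by $y_0$ to the left and $y_N$ to the right. For every $t$, the function $r\mapsto\|y(r)-y(t)\|$ is non-increasing on $(-\infty,t]$. In particular, $\diam y([r,t])\leq2\|y(r)-y(t)\|$.

{\bf Step 1. Size at a given scale.} Define
\[
q_j(s)=\frac{\|\Delta_jy(s)\|^2}{h_j},\qquad Q_0=4R^2,\qquad Q_j=\max\{2^{-1/2}Q_{j-1},\,q_j\}.
\]
Then $Q_j\geq q_j$ for all $j\geq0$, and
\begin{equation}\label{eq Q}
\big(\diam y([s-h_j,s+h_j])\big)^2\leq4h_jQ_j(s),\qquad Q_j\leq2^{d/2}Q_{j+d}\quad\text{for }d\geq0.
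\end{equation}
Moreover, $Q_j(s)\geq2^n$ for $s\in[1,2]$ and $j\leq n$. We will show that $Q_j$ decays exponentially in $j$ on average, which forces $Q_0$ to be much larger than $2^n$.

If $Q_j>2^{-1/2}Q_{j-1}$, then $Q_j=q_j\geq2^{-1/2}q_{j-1}$. In this case $\|\Delta_{j-1}y\|\leq2^{3/4}\|\Delta_jy\|$, and hence $\|\delta_jy\|\geq(2-2^{3/4})\sqrt{h_jQ_j}$. So in every case
\[
Q_j^{\alpha/2}\leq2^{-\alpha/4}Q_{j-1}^{\alpha/2}+Ch_j^{-\alpha/2}\|\delta_jy\|^\alpha.
\]
Sum this over $i<j\leq i+J$ and absorb the first term on the right. We find that
\begin{equation}\label{eq second differences}
\sum_{w=1}^J\Big(\frac{Q_{i+w}}{Q_i}\Big)^{\alpha/2}\leq C+C\sum_{w=6}^J\|z_{i,w}\|^\alpha,\qquad z_{i,w}(s):=\frac{\delta_{i+w}y(s)}{\sqrt{h_{i+w}Q_i(s)}}.
\end{equation}
The terms with $w<6$ are included in the constant, since $\|z_{i,w}\|\leq6\cdot2^{w/2}$ for all $w\geq1$ by \eqref{eq Q}.

{\bf Step 2. Almost orthogonality.} Let $\sigma$ be uniform on $[0,2]$ and let $\xi,\xi'$ be uniform on $[1/8,1/4]$, all independent. For $i,d\geq0$, set $s=\sigma+h_i\xi$ and $s'=\sigma+h_{i+d}\xi'$. We claim that
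\begin{equation}\label{eq orthogonality}
\sum_{w=6}^J\E\,\big|\langle z_{i,w}(s),z_{i+d,w}(s')\rangle\big|^\alpha\leq C\,2^{-\alpha d/4}J^{1-\alpha/2}.
\end{equation}
The pair $(s,s')$ has density at most $4/h_i$, and $s\in[0,3]$, $|s-s'|\leq h_i/4$. If $d\geq1$, then $s'\leq s$, so the finer scale is sampled earlier. If $d=0$, we may restrict to $s'\leq s$ by symmetry.

The event $|s-s'|<4h_{i+w}$ is impossible for $d\geq2$, and has probability at most $C2^{-w}$ otherwise. It contributes at most $C2^{-(1-\alpha)w}$ to the $w$-th term, which is summable.

Now assume that $s-s'\geq4h_{i+w}$, and write $j=i+w$, $j'=j+d$. We have $\delta_jy(s)=\sum_tc_t\,y(t)$, where $t$ runs through $s\pm h_j$ and $s\pm2h_j$. The coefficients satisfy $|c_t|\leq2$ and sum to zero. With $\Phi_t(r)=\|y(r)-y(t)\|^2$, it follows that
\[
\langle\delta_jy(s),\delta_{j'}y(s')\rangle=-\frac12\sum_tc_t\,\delta_{j'}\Phi_t(s').
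\]
The interval $[t-h_i/2,t]$ contains $[s'-2h_{j'},s'+2h_{j'}]$, and it is contained in both $[s-h_i,s+h_i]$ and $[s'-h_i,s'+h_i]$. By \eqref{eq Q},
\[
M_{i,t}:=\Phi_t(t-h_i/2)\leq4h_i\,2^{d/4}\sqrt{Q_i(s)\,Q_{i+d}(s')}.
\]
Define $\phi_{i,t}(r)=\Phi_t(t+h_ir/2)/M_{i,t}$ on $[-1,0]$ and extend it by constants. If $M_{i,t}=0$, set $\phi_{i,t}=0$. This function depends only on $i$ and $t$, and Lemma \ref{lemma monotone} applies to it. With $k=d+w-1$, we obtain
\[
\big|\langle z_{i,w}(s),z_{i+d,w}(s')\rangle\big|\leq8\cdot2^{-d/4}\sum_t\frac1{h_k}\left|\delta_k\phi_{i,t}\Big(\frac{2(s'-t)}{h_i}\Big)\right|.
\]
Raise this to the power $\alpha$ and integrate. In each of the four summands, use $t$ and $2(s'-t)/h_i$ as variables. The result is at most $C2^{-\alpha d/4}\int_{-1}^4\mathcal E_{d+w-1}(\phi_{i,t})\dd t$. Summing over $w$ under the integral proves \eqref{eq orthogonality}.

{\bf Step 3. Counting dimensions.} For fixed $\sigma$ and $w$, apply \eqref{eq welch} to the sum over $0\leq i\leq n-J$ of the laws of $z_{i,w}(\sigma+h_i\xi)$. Averaging over $\sigma$ and $w$, we deduce from the Cauchy--Schwarz inequality and \eqref{eq orthogonality} that
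\[
\frac1J\sum_{w=6}^J\sum_{i=0}^{n-J}\E\,\|z_{i,w}(\sigma+h_i\xi)\|^\alpha\leq C\sqrt{mn}\;J^{-\alpha/4}\leq C\,C_1^{-\alpha/4}\,n.
\]
The density of $\sigma+h_i\xi$ equals $1/2$ on $[1,2]$. By \eqref{eq second differences}, we can thus fix $C_1$ so large that
\begin{equation}\label{eq decay}
\frac1J\sum_{w=1}^J\sum_{i=0}^{n-J}\int_1^2\Big(\frac{Q_{i+w}}{Q_i}\Big)^{\alpha/2}\dd s\leq\frac n{2e}.
\end{equation}

{\bf Step 4. Conclusion.} Let $\zeta_j=\int_1^2\log(Q_j/Q_0)\dd s$ and $X=\log(4R^2/2^n)$, so that $\zeta_j\geq-X$ for $j\leq n$. Since $n-J+1\geq n/2$, Jensen's inequality and \eqref{eq decay} give
\[
-Jn\geq\sum_{w=1}^J\sum_{i=0}^{n-J}(\zeta_{i+w}-\zeta_i)=\sum_{w=1}^J\Big(\sum_{j=n-J+1}^{n-J+w}\zeta_j-\sum_{j=0}^{w-1}\zeta_j\Big)\geq-\frac{J(J+1)}2X-J\sum_{j=1}^J\zeta_j^+.
\]
The terms with $i=0$ in \eqref{eq decay} and the concavity of $\log(1+\cdot)$ show that $\sum_{j=1}^J\zeta_j^+\leq pJ\log(1+n)$. Hence $X\geq n/J-2p\log(1+n)$, that is,
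\[
2^n\leq4R^2(1+n)^{2p}e^{-n/J}.
\]
As $\log R\leq n\leq3\log R$, this proves \eqref{eq goal}.
\end{proof}

\end{document}
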